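\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newenvironment{pf}{\par\noindent{\em Proof:}\ }%
  {\hfill$\square$\par\medskip}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Short proofs of two theorems on generic erasure correcting sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic $(r,m)$-erasure correcting set prescribes, for all binary
linear codes of codimension $r$ at once, combinations of parity checks
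with which iterative decoding recovers every correctable pattern of at
most $m$ erasures. Hollmann and Tolhuizen exhibited such a set of size
$\sum_{i=0}^{m-1}\binom{r-1}{i}$ for $2\le m\le r$, and showed that
for $1\le m\le r$ the minimum size lies between $r$ and
$mr/(-\log_2(1-m2^{-m}))$.

We give short, self-contained proofs of both theorems. The first is
obtained, without case distinctions, from a sparse solution of one
linear system. The second is obtained from a greedy form of the known
averaging argument. Neither proof needs the original reduction from
smaller erasure patterns to patterns of size $m$.

\medskip\noindent
{\bf Keywords}: iterative decoding, erasure correction, stopping set,
greedy covering
\end{abstract}

\section{Introduction}
An iterative erasure decoder for a binary linear code works with a
fixed list of parity checks \cite{Di}. Whenever a check on the list
contains a single erased position, the decoder fills in that position.
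An erasure pattern is {\em correctable\/} if it contains the support of
no non-zero codeword. One would like a short list with which the
decoder recovers all correctable patterns up to a given size $m$.

Weber and Abdel-Ghaffar \cite{WA} found such lists for Hamming codes
and $m=3$. Schwartz and Vardy \cite{SV} and Han and Siegel \cite{HS}
treated patterns smaller than the minimum distance. Hollmann and
Tolhuizen \cite{HT,ht1,ht2} introduced {\em generic $(r,m)$-erasure
correcting sets}, which produce a suitable list from any parity check
matrix with $r$ independent rows. Let $F(r,m)$ be the minimum size of
such a set. The two main results of \cite{HT} are as follows.

\smallskip\noindent
(A) For $2\le m\le r$, the vectors in $\F^r$ of weight at most $m$
with first entry $1$ form a generic $(r,m)$-erasure correcting set.

\smallskip\noindent
(B) For $1\le m\le r$,
\[
 r\le F(r,m)\le c_mr,\qquad c_m=\frac{m}{-\log_2(1-m2^{-m})}.
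\]

The proof of (A) in \cite{HT,ht1} selects a basis among the rows of an
$r\times m$ matrix, and then uses two different arguments according to
whether the first row vanishes. This handles patterns of size exactly
$m$. Smaller patterns require a third argument, in which a column is
split in two \cite[Prop.~2.8]{HT}, followed by induction. We know of no
other earlier proof. We replace all three arguments by one observation:
the non-linear condition ``weight one'' is implied by the linear
conditions ``odd weight, and zero outside two given positions''. The
vector required in (A) is then a sparse solution of at most $m$ linear
equations.

The upper bound in (B) is proved in \cite{HT} by computing the expected
number of failures of a random set; the column splitting is again used
to cover smaller patterns. Ahlswede and Aydinian \cite{AA} sharpened
the bounds in (B), using among other things a finer count and
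hypergraph covering lemmas. Our gain for (B) is smaller than for (A).
We dispense with the column splitting and reduce the computation to one
line, but the averaging idea remains, and its ingredients are known.
Greedy covering goes back to Johnson, Stein and Lov\'asz (see
\cite{Lo}), and the resulting covering lemma is applied to this problem
in \cite[Sec.~V]{AA}. Patterns of all sizes are counted together in
\cite{HS}, and the saving from ignoring the order of the columns occurs
in \cite[Cor.~7]{AA}.

Section~\ref{Sec:pre} translates the problem into linear algebra.
We prove (A) in Section~\ref{Sec:constr} and (B) in
Section~\ref{Sec:bounds}. The proofs use no result from the literature.

\section{Preliminaries}\label{Sec:pre}
We work over $\F$. We write $(\ba,\bs)$ for the standard inner product
and $\wt(\ba)$ for the number of ones in $\ba$. ``Independent'' always
means linearly independent. The following notions are those of
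\cite{HT}.

\begin{defi}
Let $1\le m\le r$. A set $\cA\subseteq\F^r$ is {\em generic
$(r,m)$-erasure reducing\/} if the following holds. Whenever $H$ is an
$r\times n$ matrix of rank $r$, and $E$ is a correctable pattern of
size $m$ for the code with parity check matrix $H$, some $\ba H$ with
$\ba\in\cA$ has exactly one $1$ in the positions of $E$. The set is
{\em generic $(r,m)$-erasure correcting\/} if it is generic
$(r,k)$-erasure reducing for $k=1,\ldots,m$.
\end{defi}

\smallskip
Say that $\ba$ {\em resolves\/} a set $S\subseteq\F^r$ if
$(\ba,\bs)=1$ for exactly one $\bs\in S$. As in \cite{HT}, we first
restate the definition without codes.

\begin{prop}\label{P}
A set $\cA\subseteq\F^r$ is generic $(r,k)$-erasure reducing if and
only if every independent $k$-subset of $\F^r$ is resolved by a member
of $\cA$.
\end{prop}
\begin{pf}
The codewords are the linear relations among the columns of $H$, so $E$
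is correctable exactly when it indexes independent columns. The entries
of $\ba H$ are the inner products of $\ba$ with the columns. Finally,
every independent set occurs among the columns of some $H$ of rank $r$.
\end{pf}

\begin{lem}\label{L}
Let $S=\{\bs_1,\ldots,\bs_k\}\subseteq\F^r$ be independent, with
$k\ge1$. The vectors that resolve $S$ make up a fraction $k2^{-k}$ of
$\F^r$, and they span $\F^r$.
\end{lem}
\begin{pf}
They form the preimage of the $k$ unit vectors under the linear
surjection $\ba\mapsto((\ba,\bs_1),\ldots,(\ba,\bs_k))$ onto $\F^k$.
This gives the fraction. Their span maps onto $\F^k$ and contains a
coset of the kernel, hence the kernel itself. So the span is $\F^r$.
\end{pf}

\section{Explicit sets from a linear system}\label{Sec:constr}
We now prove (A), which is Theorem~3.1 of \cite{HT}. Recall that a
solvable system of $t$ linear equations has a solution of weight at
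most $t$. Indeed, the right-hand side lies in the span of the
coefficient columns, and at most $t$ of these columns form a basis of
that span.

\begin{theo}\label{TA}
For $2\le m\le r$, the set
\[
 \cA_{r,m}=\{\ba\in\F^r\mid a_1=1,\ \wt(\ba)\le m\},
\]
which has $\sum_{i=0}^{m-1}\binom{r-1}{i}$ elements, is generic
$(r,m)$-erasure correcting.
\end{theo}
\begin{pf}
Let $S=\{\bs_1,\ldots,\bs_k\}$ be independent, with $1\le k\le m$. The
vectors resolving $S$ span $\F^r$, so one of them, say $\bb$, has
$b_1=1$. Number $S$ so that $(\bb,\bs_1)=1$. The system
\begin{gather*}
 a_1=1,\qquad (\ba,\bs_1+\cdots+\bs_k)=1,\\
 (\ba,\bs_j)=0\quad(3\le j\le k)
\end{gather*}
has $\max(2,k)\le m$ equations and is solved by $\bb$. It therefore has
a solution $\ba\in\cA_{r,m}$. The number of $j$ with $(\ba,\bs_j)=1$ is
odd and at most two, so $\ba$ resolves $S$.
\end{pf}

The proof is unchanged if $a_1=1$ is replaced by $(\ba,\bv)=1$ for any
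fixed $\bv\ne\mathbf 0$. For instance, for $2\le m\le r$ the vectors of
odd weight at most $m$ are generic $(r,m)$-erasure correcting. For
$m=d-1$, their number is a bound given in \cite{HS} for the stopping
redundancy of codes with minimum distance $d$.

\section{Linear bounds on $F(r,m)$}\label{Sec:bounds}
We turn to (B), which consists of Lemma~4.1 and Theorem~4.2 of
\cite{HT}. There, $F(r,m)$ is defined through reducing sets, which are
shown to be the same as correcting sets. We prove the lower bound for
reducing sets and the upper bound for correcting sets, so (B) follows
under either definition without that equivalence.

The lower bound is the parity argument of \cite{HT}.

\begin{lem}\label{Llow}
For $1\le m\le r$, a generic $(r,m)$-erasure reducing set $\cA$ spans
$\F^r$, and so $|\cA|\ge r$.
\end{lem}
\begin{pf}
Extend any $\bv\ne\mathbf 0$ to an independent set
$\{\bv,\bs_2,\ldots,\bs_m\}$, and put $\bs_1=\bv+\bs_2+\cdots+\bs_m$.
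Then $\{\bs_1,\ldots,\bs_m\}$ is independent with sum $\bv$, and an
$\ba\in\cA$ resolving it has $(\ba,\bv)=1$. Thus only $\mathbf 0$ is
orthogonal to $\cA$.
\end{pf}

\begin{theo}\label{TB}
For $1\le m\le r$, there is a generic $(r,m)$-erasure correcting set of
size at most
\[
 \frac{mr}{-\log_2(1-m2^{-m})}.
\]
\end{theo}
\begin{pf}
For $m=1$ take the $r$ unit vectors. Let $m\ge2$, and put
$p=m2^{-m}\le\frac12$. We must resolve all independent sets of sizes
$1,\ldots,m$. There are at most $\frac12\,2^{mr}$ of them, since each,
padded with zero vectors, can be listed as an $m$-tuple in at least two
ways.

As $k2^{-k}\ge p$ for $1\le k\le m$, each of these sets is resolved by
at least a fraction $p$ of all vectors. By averaging, we can therefore
keep choosing a vector that resolves at least a fraction $p$ of the
sets still unresolved. Let the $N$-th choice be the last. Some set was
unresolved just before it, so
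\[
 1\le\tfrac12\,2^{mr}(1-p)^{N-1}\le 2^{mr}(1-p)^N .
\]
Taking logarithms gives the bound.
\end{pf}

No rounding is lost here. The proof printed in \cite{HT} ends with an
integer $N\ge c_mr$, and so literally yields $\lceil c_mr\rceil$.

The next remark, which is not needed above, indicates why we have kept
a counting step.

\begin{rem}
{\rm Let $r\ge3$ and let $\cA$ be generic $(r,3)$-erasure reducing. By
Lemma~\ref{Llow}, the words $((\ba,\bv))_{\ba\in\cA}$ with
$\bv\in\F^r$ form a code of dimension $r$. Its minimum distance is at
least $r-1$. Otherwise, for some $\bv\neq\mathbf 0$, the non-empty set
$B=\{\ba\in\cA\mid(\ba,\bv)=1\}$ has at most $r-2$ elements. Choose
independent $\by,\bz$ orthogonal to $B$. Then $\bv$ is not in their
span, so $\bv+\by$, $\bv+\bz$, $\bv+\by+\bz$ are independent, with sum
$\bv$. A member of $B$ has inner product $1$ with all three, and any
other member of $\cA$ with an even number of them. This contradicts
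Proposition~\ref{P}.

Hence any proof of Theorem~\ref{TB} establishes binary codes of
dimension $r$, distance at least $r-1$ and length at most
$c_3r\approx4.42r$. The asymptotic Gilbert--Varshamov bound gives
length about $4.40r$ for these parameters. So at this one rate, the
theorem very nearly contains that bound.}
\end{rem}

\section{Conclusions}
Both main theorems of \cite{HT} follow quickly, for their full ranges
of parameters, from Lemma~\ref{L}. Since the resolving vectors span the
space, a system of at most $m$ linear equations is solvable, and a
sparse solution gives the explicit construction. Since they have
density at least $m2^{-m}$, a greedy choice gives the bound $c_mr$.
The first argument is, to our knowledge, new. The second is a shorter
arrangement of known ideas, and it does not improve the constant $c_m$.

\end{document}
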